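# Embeddings without the Bayes-in-Class Assumption: Characterizing $\mathcal H$-Consistency for Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A small model class seldom contains the best possible decision rule, so a training loss should be judged by whether it finds the best rule in the class. Finocchiaro, Shah and Tambe (2025) proved this property, $\mathcal H$-consistency, for the cost-sensitive surrogates called embeddings, assuming that the class does contain the Bayes-optimal decisions. We remove that assumption for sigmoid and softmax linear models with an intercept, in finite or infinite dimension. An embedding that is affine between its embedded points, which we call *flat*, is $\mathcal H$-consistent for **every** distribution, with a fixed deterministic link. Every cost matrix has a flat embedding, and for binary, class-weighted, Hamming and top-$k$ costs all embeddings are flat. We also prove a converse: for every non-redundant cost matrix, the flat embedding is the **only** continuous convex loss of the model's output with this property, up to scaling and translation.

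## 1 Introduction

Anyone who trains a small model for a cost-sensitive task must choose a training loss. If the model could represent every function, many losses would lead to the same decisions. A small model has to make errors, and the loss determines which ones it makes. $\mathcal H$-consistency asks that these errors be as cheap as possible: approaching the least surrogate risk in the model class $\mathcal H$ should force the decisions to approach the least target risk in $\mathcal H$.

Finocchiaro, Shah and Tambe (2025), henceforth FST, used this criterion to separate cost-sensitive from cost-agnostic training. Their main theorem says that embeddings, a family of polyhedral surrogates that includes the weighted hinge, are $\mathcal H$-consistent under two assumptions. One is a closure property of $\mathcal H$, which holds for their running example of linear models with a saturating activation. The other is that $\mathcal H$ realizes the Bayes-optimal decisions. FST point out that the latter usually cannot be checked. It also excludes every problem in which limited capacity forces a worse decision.

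We show that for linear models with an intercept no distributional assumption is needed, and we determine exactly which convex surrogates have this guarantee.

Section 2 gives an example outside the scope of FST's theorem and explains the obstacle to a proof. In Section 4 we show that closure alone is insufficient: for every embedding and every calibrated link, the excess target risk can be proportional to the approximation error. Section 5 contains our main result (Theorem 5), that flat embeddings are $\mathcal H$-consistent over linear models for all distributions. It requires no density, margin, moment or dimension condition. In Section 6 we prove that no other convex surrogate works (Theorem 8). Thus proper scoring rules, their weighted analogs, and even embeddings that are not flat all fail.

## 2 Motivating example

Let the labels be $\pm1$. The target loss $\ell^\alpha$ charges $\alpha\in(0,1)$ for a false positive and $1-\alpha$ for a false negative. Write $\sigma$ for the logistic function and $\rho=2\sigma-1$, and consider the models $h(x)=\rho(wx+b)$.

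**Example 1.** Let $X$ take the values $0,1,5$ with probabilities $\frac38,\frac38,\frac14$ and labels $-1,+1,-1$. Let $\alpha\le\frac12$. No linear rule classifies all three points correctly. The best one predicts $(-1,+1,+1)$, at cost $\alpha/4$.

Now train with cross entropy, using any positive class weights. The risk is convex and coercive in $(w,b)$. At the best constant model, its derivative in $w$ is a positive multiple of $\mathbb E[X\mid Y=-1]-\mathbb E[X\mid Y=1]=1$. The fitted slope is therefore negative, and every rule $\operatorname{sign}(h(x)-\tau)$ costs at least $3\alpha/8$.

FST's theorem does not apply to this distribution. The standard regret bound for the weighted hinge guarantees only twice the best-in-class cost, $\alpha/2$, which does not separate it from cross entropy. Theorem 5 guarantees $\alpha/4$.

### 2.1 Why averaging is not enough

The weighted hinge is affine on $[-1,1]$. Up to a factor of two, its risk is therefore the average target risk of the rules $\operatorname{sign}(h(x)-\tau)$ over a uniform $\tau\in(-1,1)$. So a near-minimizer is good at most thresholds. It may still be bad at the threshold that the link uses.

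**Example 2.** Put mass $\frac14$ on each of $-1,-\epsilon,\epsilon,1$, with labels $-1,+1,-1,+1$, and use the 0-1 loss. The best linear rule has error $\frac14$. For $h(x)=\rho(x/\sqrt\epsilon)$, half the hinge risk is $\frac12\sigma(-1/\sqrt\epsilon)+\frac12\sigma(\sqrt\epsilon)$, which tends to the optimal value $\frac14$ as $\epsilon\to0$. Yet $\operatorname{sign}\circ h$ has error $\frac12$.

Hence no distribution-free inequality bounds the excess target risk by a vanishing function of the excess surrogate risk. We have to show instead that this behavior cannot persist along a minimizing sequence for any *fixed* distribution.

## 3 Background and Related Work

Data are drawn from a distribution $P$ on $\mathcal X\times\mathcal Y$, where $\mathcal X$ is a measurable space and $\mathcal Y$ is finite. The letter $p$ denotes a distribution on $\mathcal Y$.

### 3.1 Decision losses and embeddings

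The reports are $\mathcal R=\{1,\dots,K\}$ with $K\ge2$. A cost matrix has entries $\ell(r,y)\in[0,B]$ and rows $\ell(r)\in\mathbb R^{\mathcal Y}$. Let $\Delta\subset\mathbb R^K$ be the probability simplex, with vertices $e_r$. For $\pi\in\Delta$ put $\ell(\pi)=\sum_r\pi_r\ell(r)$.

We call $\ell$ *non-redundant* if each $r$ is the unique minimizer of $p\cdot\ell(\cdot)$ for some $p=p^r$. We may take $p^r$ to have full support. The rows of such a matrix are distinct. No three are collinear, since the middle one would never be uniquely optimal. Only our negative results assume non-redundancy.

**Definition 1** (Finocchiaro, Frongillo and Waggoner, 2024). A polyhedral (convex and piecewise linear) loss $L:\mathbb R^d\to\mathbb R_+^{\mathcal Y}$ *embeds* $\ell$ through an injection $\varphi:\mathcal R\to\mathbb R^d$ if $L(\varphi(r))=\ell(r)$ for all $r$, and $\min_u p\cdot L(u)=\min_r p\cdot\ell(r)$ for all $p$.

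As in FST's main theorem, every report is embedded. Write $\operatorname{reg}_L(u,p)=p\cdot L(u)-\inf_{u'}p\cdot L(u')$, and define $\operatorname{reg}_\ell$ likewise. A measurable link $\psi:\mathbb R^d\to\mathcal R$ is *calibrated* if, for each $p$, the regret $\operatorname{reg}_L(u,p)$ is bounded away from zero on $\{u:\operatorname{reg}_\ell(\psi(u),p)>0\}$.

### 3.2 Linear models and links

For $z\in\mathbb R^K$, let $\operatorname{sm}(z)_r=e^{z_r}/\sum_s e^{z_s}$, and let $\operatorname{am}(z)$ be the smallest index of a largest coordinate of $z$.

**Definition 2.** A *linear score class* is a set $\mathcal F$ of measurable maps $\mathcal X\to\mathbb R^K$ such that

- (F1) $\mathcal F$ is a vector space;
- (F2) $\mathcal F$ contains the constant maps;
- (F3) the $\sigma$-algebra $\mathcal G$ generated by $\{f_r-f_s:f\in\mathcal F\}$ is the same for all pairs $r\ne s$.

Its model class is $\mathcal H_{\mathcal F}=\{\operatorname{sm}\circ f:f\in\mathcal F\}$. When $\mathcal F$ consists of all affine maps $\mathbb R^m\to\mathbb R^K$, we write $\mathcal H^m_{\rm lin}$.

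Condition (F3) says that all pairs of reports are compared using the same information. It is automatic for $K=2$. All three conditions hold if the $K$ scores range independently over one vector space of functions containing the constants. This covers affine, polynomial and additive models, kernel models with an intercept and no norm constraint, and a last layer trained on frozen features. They also hold for shared-parameter scores $f_r(x)=\langle a_r,Wx\rangle+b_r$ with fixed distinct vectors $a_r$.

We use the weighted argmax links
$$\psi_\beta(u)=\operatorname{am}(\beta_1u_1,\dots,\beta_Ku_K),\qquad\beta\in(0,\infty)^K,$$
which satisfy $\psi_\beta(\operatorname{sm}(z))=\operatorname{am}(z+\log\beta)$. For $K=2$, identify $\Delta$ with $[-1,1]$. Then $\mathcal H^m_{\rm lin}$ is FST's class $\{\rho(w^\top x)\}$ with a constant feature appended, and the links $\psi_\beta$ are the thresholds $\tau\in(-1,1)$.

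With $\iota=(1,2,\dots,K)$, all $z,b\in\mathbb R^K$ satisfy
$$\operatorname{sm}(n^2z-n\iota+b)\to e_{\operatorname{am}(z)}\qquad(n\to\infty).\tag{1}$$

### 3.3 $\mathcal H$-consistency

Write $\mathcal E_L(h)=\mathbb E\,L(h(X),Y)$ and $\mathcal E_\ell(g)=\mathbb E\,\ell(g(X),Y)$. Let $\mathcal E^*$ be the Bayes risk of $\ell$.

**Definition 3.** The pair $(L,\psi)$ is *$\mathcal H$-consistent* for $\ell$ at $P$ if every sequence $h_n\in\mathcal H$ satisfies
$$\mathcal E_L(h_n)\to\inf_{h\in\mathcal H}\mathcal E_L(h)\quad\Longrightarrow\quad\mathcal E_\ell(\psi\circ h_n)\to\inf_{h\in\mathcal H}\mathcal E_\ell(\psi\circ h).$$

We state FST's two assumptions in the form in which they enter the argument.

**Assumption 1** (Bayes decisions in the class). The approximation error $A=\inf_{h\in\mathcal H}\mathcal E_\ell(\psi\circ h)-\mathcal E^*$ is zero.

**Assumption 2** (Closure). For each $h\in\mathcal H$, some sequence in $\mathcal H$ converges almost everywhere to $\varphi\circ\psi\circ h$, with conditional surrogate risks dominated by an integrable function.

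FST's main theorem is that an embedding with a calibrated link is $\mathcal H$-consistent whenever both hold.

### 3.4 Revisiting the main question

Our question is: *which surrogates remain $\mathcal H$-consistent when Assumption 1 is dropped?*

Many results for restricted classes keep some form of this assumption. Long and Servedio (2013) and Zhang and Agarwal (2020) assume realizability. Laha et al. (2025) prove consistency of smooth nonconvex surrogates over restricted policy classes that contain the optimal policy. Losses that are convex in a raw linear score can fail even when the Bayes rule is linear (see Cheng and Duchi, 2025).

$\mathcal H$-consistency bounds (Awasthi et al., 2022) hold for all distributions, but contain additive minimizability gaps. For the 0-1 loss, the flat embedding of a softmax output is the mean absolute error loss. Over $\mathcal H^m_{\rm lin}$, the bound of Mao, Mohri and Zhong (2023, Theorem 3.1) for that loss leaves an excess target risk of $(K-1)A$ in the limit. Theorem 5 replaces this by zero.

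The closest result under misspecification is that of Kitagawa, Sakaguchi and Tetenov (2021). For binary problems, they show that hinge losses are the only consistent surrogates when just the sign of the classifier is constrained. They also give sufficient conditions under which further constraints on its functional form are harmless, covering monotone classification, and show that unsaturated linear scores can fail. We treat saturated linear scores and arbitrary cost matrices.

Best-in-class guarantees for linear predictors are known for other losses. McAllester and Keshet (2011) obtain them for the ramp loss, which bounds the target loss from above, and for the probit loss, which is the target loss of a randomly perturbed predictor. Huang and Gupta (2024) use surrogates that converge to the target loss as a smoothing parameter vanishes. Here the surrogate is fixed, it does not bound the target loss, and the link is deterministic.

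## 4 Closure Alone Does Not Give $\mathcal H$-Consistency

We first find the cost of dropping Assumption 1 in the full generality of FST's theorem. Frongillo and Waggoner (2021, Theorem 1) show that a polyhedral loss with a calibrated link has a finite constant $\kappa$ such that
$$\operatorname{reg}_\ell(\psi(u),p)\le\kappa\operatorname{reg}_L(u,p)\quad\text{for all }u,p.\tag{2}$$
Let $\kappa$ be the least such constant.

**Proposition 1.** *Let $L$ embed $\ell$, and let $\psi$ be calibrated. Under Assumption 2, every $h\in\mathcal H$ satisfies*
$$\mathcal E_\ell(\psi\circ h)-\inf_{h'\in\mathcal H}\mathcal E_\ell(\psi\circ h')\le\kappa\Big(\mathcal E_L(h)-\inf_{h'\in\mathcal H}\mathcal E_L(h')\Big)+(\kappa-1)A.$$
*If $\ell$ is non-redundant, then $\kappa\ge2$. Moreover, for each $\lambda\in(1,\kappa)$ there are $\mathcal H$ and $P$ satisfying Assumption 2, with $A>0$, for which the surrogate minimizer has excess target risk $(\lambda-1)A$.*

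The proof is in Appendix A.1. The inequality is a routine consequence of (2), and its case $A=0$ is FST's theorem. The second part shows that the last term is sharp for every embedding and calibrated link. Any theorem without Assumption 1 must therefore use more about $\mathcal H$ than closure.

## 5 Flat Embeddings are $\mathcal H$-Consistent for Every Distribution

If $L$ embeds $\ell$ through $\varphi$, then $u\mapsto L(\sum_ru_r\varphi(r))$ embeds $\ell$ through $r\mapsto e_r$. From now on we use these coordinates. A model in $\mathcal H_{\mathcal F}$ then outputs the weights of a convex combination of the embedded points, as in the softmax parameterization in FST's experiments. The link is applied to those weights.

**Definition 4.** An embedding is *flat* if $L(\pi)=\ell(\pi)$ for all $\pi\in\Delta$.

**Lemma 2.** *Every cost matrix has a flat embedding. If all reports have the same expected cost under some $p$ of full support, then every embedding is flat.*

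*Proof.* Consider the following variant of the loss of Lee, Lin and Wahba (2004):
$$L(u,y)=\sum_r\ell(r,y)(u_r)_++B\Big(1-\sum_ru_r\Big)_+.$$
It is polyhedral and equals $\ell(\pi)$ on $\Delta$. Since $\sum_r(u_r)_++(1-\sum_ru_r)_+\ge1$, we have $p\cdot L(u)\ge\min_rp\cdot\ell(r)$ for all $u,p$. So it is a flat embedding.

For any embedding, convexity gives $L(\pi)\le\ell(\pi)$ coordinatewise. If all reports tie at $p$, then $p\cdot L(\pi)\ge\min_rp\cdot\ell(r)=p\cdot\ell(\pi)$. Full support forces equality in each coordinate. ∎

The tie condition holds for $\ell^\alpha$ and for class-weighted costs $\alpha_y\mathbf 1\{r\ne y\}$ with $\alpha_y>0$, by taking $p_y\propto1/\alpha_y$. It holds for Hamming and top-$k$ costs with $p$ uniform.

Fix a flat embedding $L$, a linear score class $\mathcal F$, and any $P$. Let $\mu$ be the law of $X$ restricted to $\mathcal G$. Let $c_r:\mathcal X\to[0,B]$ be a $\mathcal G$-measurable version of the conditional expectation of $\ell(r,Y)$ given $\mathcal G$, and put $c=(c_1,\dots,c_K)$. Both $\operatorname{am}(f)$ and $\operatorname{sm}(f)$ depend only on score differences, so they are $\mathcal G$-measurable. The target and surrogate risks are therefore
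$$R(f):=\mathcal E_\ell(\operatorname{am}\circ f)=\int c_{\operatorname{am}(f)}\,d\mu,\qquad J(f):=\mathcal E_L(\operatorname{sm}\circ f)=\int\operatorname{sm}(f)\cdot c\;d\mu.$$
Put $\mathrm{OPT}=\inf_{\mathcal F}R$. Call a sequence $(f_n)$ in $\mathcal F$ *minimizing* if $J(f_n)\to\inf_{\mathcal F}J$.

Let $\xi\in\mathbb R^K$ have independent standard Gumbel coordinates. The classical Gumbel-max identity (McFadden, 1974) is $\Pr[\operatorname{am}(z+\xi)=r]=\operatorname{sm}(z)_r$. By Fubini's theorem,
$$J(f)=\mathbb E_\xi\,R(f+\xi).\tag{3}$$

**Lemma 3.** *We have $\inf_{\mathcal F}J=\mathrm{OPT}$. If $(f_n)$ is minimizing, so is $(f_n/t+b)$ for each fixed $t>0$ and $b\in\mathbb R^K$.*

*Proof.* Identity (3) gives $J\ge\mathrm{OPT}$. By (1) and bounded convergence, $J(n^2f-n\iota)\to R(f)$. This proves the first claim.

For the second, let $\delta_n(z)=R(f_n+z)-\mathrm{OPT}\in[0,B]$ for $z\in\mathbb R^K$. By (3), $\delta_n\to0$ in probability under the law of $\xi$. That law has a positive density, so the same convergence holds under any law with a density. Hence $J(f_n/t+b)-\mathrm{OPT}=\mathbb E\,\delta_n(tb+t\xi)\to0$. ∎

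The next lemma rules out the behavior in Example 2. Along a minimizing sequence, two reports can both remain near the top score only where their conditional costs agree.

**Lemma 4** (Saturation). *Let $(f_n)$ be minimizing. For all $M>0$ and $r\ne s$,*
$$\int\mathbf 1\Big\{\min(f_{n,r},f_{n,s})\ge\max_if_{n,i}-M\Big\}\,|c_r-c_s|\;d\mu\to0.$$

*Proof.* Every subsequence of $(f_n)$ is minimizing. It therefore suffices to prove that each minimizing sequence has a subsequence along which the integral tends to zero.

*Step 1: separate the scales.* We use a device from concentration-compactness arguments (Lions, 1984). Let $\nu_n$ be the sum, over pairs $i<i'$, of the laws of $|f_{n,i}-f_{n,i'}|$ under $\mu$. Pass to a subsequence along which $\nu_n$ converges weakly to a finite measure $\nu$ on the compact space $[0,\infty]$. For each integer $j\ge2$,
$$\limsup_n\nu_n([j,j^3])\le\nu([j,\infty)),$$
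and the right side tends to zero as $j\to\infty$. By Lemma 3, we can choose increasing indices $n_j$ with
$$\nu_{n_j}([j,j^3])\le\nu([j,\infty))+1/j,\qquad J(f_{n_j}/j^2)\le\mathrm{OPT}+1/j.$$
Put $g_j=f_{n_j}/j^2$. Then $(g_j)$ is minimizing. Outside a set $N_j$ with $\mu(N_j)\to0$, any two coordinates of $g_j$ differ by less than $1/j$ or by more than $j$.

Let $T_j(x)=\{i:g_{j,i}(x)\ge\max_{i'}g_{j,i'}(x)-1\}$. By weak compactness, pass to a further subsequence such that, for every nonempty $T\subseteq\mathcal R$, the indicators $\mathbf 1\{T_j=T\}$ converge weakly in $L^2(\mu)$ to some $w_T$. Each $w_T$ is $\mathcal G$-measurable with values in $[0,1]$.

*Step 2: pass to a limiting problem.* Let $\operatorname{sm}_T$ denote the softmax over the coordinates in $T$, extended by zero. Fix $v\in\mathcal F$. Outside $N_j$, the coordinates of $g_j$ in $T_j$ are within $1/j$ of the maximum, and the others are more than $j$ below it. Thus, for each $a>0$,
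$$\operatorname{sm}(g_j+v)-\operatorname{sm}_{T_j}(v)\to0$$
uniformly on $\{\max_iv_i-\min_iv_i\le a\}\setminus N_j$. The difference is bounded, so it tends to zero in $L^1(\mu)$. Consequently,
$$J(g_j+v)\to\Phi(v):=\sum_T\int w_T\,\operatorname{sm}_T(v)\cdot c\;d\mu.$$
Since $g_j+v\in\mathcal F$, Lemma 3 gives
$$\Phi(v)\ge\mathrm{OPT}\ \text{ for all }v\in\mathcal F,\quad\text{with equality for constant }v.\tag{4}$$

*Step 3: isolate the pair $r,s$.* Choose $k\in\mathbb R^K$ with $k_r=k_s=0$ and all other coordinates negative and distinct. Let $t\to\infty$. If $T\supseteq\{r,s\}$, then
$$\operatorname{sm}_T(v+tk)\to e_s+\sigma(v_r-v_s)(e_r-e_s).$$
For any other $T$, the vector $k$ has a unique largest coordinate in $T$, so the limit is a vertex that does not depend on $v$. Put
$$w=\sum_{T\supseteq\{r,s\}}w_T,\qquad q=w\,(c_r-c_s).$$
By bounded convergence, $\Phi(v+tk)\to C+\int q\,\sigma(v_r-v_s)\,d\mu$ for a constant $C$ independent of $v$.

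Let $\mathcal D=\{v_r-v_s:v\in\mathcal F\}$, a vector space containing the constants. By (4), $C+\int q\,\sigma(u)\,d\mu\ge\mathrm{OPT}$ for all $u\in\mathcal D$, with equality for constant $u$. Comparing two constants gives $\int q\,d\mu=0$ and $C=\mathrm{OPT}$. So $\int q\,\sigma(u)\,d\mu\ge0$ on $\mathcal D$. Apply this to both $u$ and $-u$. Since $\sigma(u)+\sigma(-u)=1$, we obtain
$$\int q\,\sigma(u)\,d\mu=0\quad\text{for all }u\in\mathcal D.\tag{5}$$

*Step 4: deduce that $q=0$.* This is the Cramér–Wold argument, as used for sigmoids by Cybenko (1989). Apply (5) to $n^2(u-a)-n$ and let $n\to\infty$. We get $\int_{\{u>a\}}q\,d\mu=0$ for every real $a$. Thus the image of the signed measure $q\mu$ under each $u\in\mathcal D$ is zero.

For $u_1,\dots,u_m\in\mathcal D$, every linear combination lies in $\mathcal D$. The image of $q\mu$ under $(u_1,\dots,u_m)$ therefore has zero Fourier transform, and so is zero. The preimages of Borel sets under such tuples form an algebra, which generates $\mathcal G$ by (F3). Hence $q\mu$ vanishes on $\mathcal G$. As $q$ is $\mathcal G$-measurable, $q=0$ almost everywhere.

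Finally, weak convergence gives
$$\int\mathbf 1\{r,s\in T_j\}\,|c_r-c_s|\,d\mu\to\int w\,|c_r-c_s|\,d\mu=\int|q|\,d\mu=0.$$
Once $j^2\ge M$, the event in the statement, with $n=n_j$, is contained in $\{r,s\in T_j\}$. ∎

We can now prove the main result.

**Theorem 5** (Flat embeddings are $\mathcal H$-consistent for every distribution). *Let $\ell$ be any cost matrix, $L$ a flat embedding of $\ell$, and $\mathcal F$ a linear score class. For every $\beta\in(0,\infty)^K$, the pair $(L,\psi_\beta)$ is $\mathcal H_{\mathcal F}$-consistent for $\ell$ at every distribution $P$ on $\mathcal X\times\mathcal Y$.*

*Proof.* The target risk of $\psi_\beta\circ\operatorname{sm}\circ f$ is $R(f+\log\beta)$, whose infimum over $\mathcal F$ is $\mathrm{OPT}$. Let $(f_n)$ be minimizing, and put $\hat r_n=\operatorname{am}(f_n+\log\beta)$.

Take $M>\max_r\log\beta_r-\min_r\log\beta_r$. Let $S_n(x)$ be the set of reports whose score is within $M$ of $\max_if_{n,i}(x)$. Then $\hat r_n\in S_n$, and $\operatorname{sm}(f_n)_s\le e^{-M}$ for $s\notin S_n$. Pointwise,
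$$|c_{\hat r_n}-\operatorname{sm}(f_n)\cdot c|\le\sum_s\operatorname{sm}(f_n)_s\,|c_{\hat r_n}-c_s|\le\sum_{r\ne s}\mathbf 1\{r,s\in S_n\}\,|c_r-c_s|+KBe^{-M}.$$
Integrating and applying Lemma 4 gives
$$\limsup_n|R(f_n+\log\beta)-J(f_n)|\le KBe^{-M}.$$
Let $M\to\infty$. Since $J(f_n)\to\mathrm{OPT}$ by Lemma 3, we conclude that $R(f_n+\log\beta)\to\mathrm{OPT}$. ∎

None of (F1)–(F3) can be dropped; see Appendix B. The weighted hinge is a flat embedding of $2\ell^\alpha$, so in FST's running setting we obtain the following.

**Corollary 6.** *For all $\alpha\in(0,1)$ and $\tau\in(-1,1)$, the weighted hinge with threshold $\tau$ is $\mathcal H$-consistent for $\ell^\alpha$ over $\mathcal H=\{x\mapsto\rho(w^\top x+b)\}$, at every distribution on $\mathbb R^m\times\{-1,1\}$.*

Theorem 5 covers every minimizing sequence, so it also applies to training on samples, without regularization or tuning.

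**Corollary 7.** *In Theorem 5, suppose that $\mathcal F$ has finite dimension. Let $\hat f_n$ minimize the empirical surrogate risk of $n$ i.i.d. examples up to an error $\epsilon_n\to0$. Then, for every $P$, $R(\hat f_n+\log\beta)\to\mathrm{OPT}$ almost surely.*

*Proof.* Let $\hat R_n$ and $\hat J_n$ be the empirical risks. Each set $\{\operatorname{am}(f)=r\}$ is defined by $K-1$ sign conditions on functions from a finite-dimensional space. These sets form a VC class, so $\sup_f|\hat R_n(f)-R(f)|\to0$ almost surely. Applying (3) to $P$ and to the empirical distribution gives $\sup_f|\hat J_n(f)-J(f)|\to0$ almost surely. Hence $(\hat f_n)$ is almost surely minimizing, and Theorem 5 applies. ∎

## 6 No Other Convex Surrogate is $\mathcal H$-Consistent for Every Distribution

Call $L:\Delta\to[0,\infty]^{\mathcal Y}$ a *convex surrogate* if each coordinate is convex, continuous, and finite on the relative interior of $\Delta$. This includes all embeddings. When $\mathcal R=\mathcal Y$, it also includes cross entropy, squared error and their weighted analogs. As in FST, convexity refers to the model's output and not to its parameters.

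**Theorem 8** (Characterization). *Let $\ell$ be non-redundant, $L$ a convex surrogate, and $\beta\in(0,\infty)^K$. The following are equivalent.*

1. *$(L,\psi_\beta)$ is $\mathcal H_{\mathcal F}$-consistent for $\ell$ at every distribution, for every linear score class $\mathcal F$.*
2. *$(L,\psi_\beta)$ is $\mathcal H^m_{\rm lin}$-consistent for $\ell$ at every finitely supported distribution, for every $m$.*
3. *There are $a>0$ and $b\in\mathbb R^{\mathcal Y}$ such that $L(\pi)=a\,\ell(\pi)+b$ for all $\pi\in\Delta$.*

Theorem 5 gives $3\Rightarrow1$, because scaling and translation preserve minimizing sequences. The implication $1\Rightarrow2$ is immediate. We prove $2\Rightarrow3$ in Appendix A.2. The proof first shows that, up to scale and translation, $L$ agrees with $\ell$ at the vertices and no model has lower surrogate risk than the best saturated one. A minimax argument then produces a random linear rule whose expected costs are at most $L$ of the softmax output at every input. Finally, we show that such a rule must have exactly the softmax choice probabilities.

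The theorem distinguishes between embeddings that FST's theorem treats alike. For $\ell(r,y)=|r-y|$ on $\{1,2,3\}$, consider
$$L(\pi,y)=\tfrac12\Big|\sum_rr\pi_r-y\Big|+\tfrac12\sum_r\pi_r|r-y|.$$
This is an average of two embeddings, restricted to $\Delta$. On $\Delta$, the argmax link satisfies (2) with constant $6$, so the pair is $\mathcal H^m_{\rm lin}$-consistent under Assumption 1. However, $L((\frac12,0,\frac12),2)=\frac12$, whereas flatness requires the value $1$. By Theorem 8, the pair is inconsistent at some distribution.

The first two steps of the proof use neither convexity nor any distribution violating Assumption 1. They therefore give a counterpart of FST's binary negative results for all non-redundant cost matrices with $\mathcal R=\mathcal Y$.

**Corollary 9.** *Let $\mathcal R=\mathcal Y$ and let $\ell$ be non-redundant. Let $L:\Delta\to[0,\infty]^{\mathcal Y}$ be a continuous strictly proper scoring rule that is finite on the relative interior, or an analog of one with positive class weights. For every $\beta$, the pair $(L,\psi_\beta)$ fails to be $\mathcal H^K_{\rm lin}$-consistent at some distribution satisfying Assumption 1.*

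*Proof.* With class weights $\alpha_y$, the unique minimizer of $p^r\cdot L$ is proportional to $(\alpha_yp^r_y)_y$, so it is not a vertex. By Steps 1 and 2 of Appendix A.2, consistency under Assumption 1 would make $e_r$ a minimizer. ∎

## 7 Conclusion and Discussion

For saturating linear models with an intercept, the guarantee for cost-sensitive training does not depend on the Bayes rule being linear. Flat embeddings recover the best decisions in the class at every distribution, and they are the only convex surrogates that do. Theorem 5 requires more structure of the class and the embedding than FST's theorem does. Proposition 1, Theorem 8 and Appendix B show that none of these requirements can simply be omitted.

The guarantee is statistical and asymptotic. Example 2 excludes a distribution-free rate of transfer from surrogate to target risk. The objective is also nonconvex in the parameters, as one should expect from the hardness of finding the best halfspace (Ben-David, Eiron and Long, 2003).

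**Future work.** It would be useful to find conditions on $P$ under which Lemma 4 holds with a rate. Networks of fixed architecture violate (F1), and we do not know which of them admit a similar theorem. Finally, Theorem 8 leaves open the classification of nonconvex surrogates.

## References

- P. Awasthi, A. Mao, M. Mohri and Y. Zhong. $H$-consistency bounds for surrogate loss minimizers. *ICML*, 2022.
- S. Ben-David, N. Eiron and P. Long. On the difficulty of approximately maximizing agreements. *J. Comput. Syst. Sci.*, 2003.
- C. Cheng and J. Duchi. Some robustness properties of label cleaning. arXiv:2509.11379, 2025.
- G. Cybenko. Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems*, 1989.
- J. Finocchiaro, R. Frongillo and B. Waggoner. An embedding framework for the design and analysis of consistent polyhedral surrogates. *JMLR*, 2024.
- J. Finocchiaro, S. Shah and M. Tambe. Contrasting cost-agnostic and cost-sensitive losses under limited model capacity via $\mathcal H$-consistency. arXiv:2502.19522, 2025.
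- R. Frongillo and B. Waggoner. Surrogate regret bounds for polyhedral losses. *NeurIPS*, 2021.
- M. Huang and V. Gupta. Decision-focused learning with directional gradients. *NeurIPS*, 2024.
- T. Kitagawa, S. Sakaguchi and A. Tetenov. Constrained classification and policy learning. arXiv:2106.12886, 2021; revised 2026.
- N. Laha, N. Chapagain, V. Cicherski and A. Sonabend-W. On Fisher consistency of surrogate losses for optimal dynamic treatment regimes with multiple categorical treatments per stage. arXiv:2505.17285, 2025.
- Y. Lee, Y. Lin and G. Wahba. Multicategory support vector machines. *JASA*, 2004.
- P.-L. Lions. The concentration-compactness principle in the calculus of variations. The locally compact case, part 1. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 1984.
- P. Long and R. Servedio. Consistency versus realizable $H$-consistency for multiclass classification. *ICML*, 2013.
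- A. Mao, M. Mohri and Y. Zhong. Cross-entropy loss functions: theoretical analysis and applications. *ICML*, 2023.
- D. McAllester and J. Keshet. Generalization bounds and consistency for latent structural probit and ramp loss. *NIPS*, 2011.
- D. McFadden. Conditional logit analysis of qualitative choice behavior. In *Frontiers in Econometrics*, 1974.
- D. McFadden. Econometric models of probabilistic choice. In *Structural Analysis of Discrete Data with Econometric Applications*, 1981.
- M. Zhang and S. Agarwal. Bayes consistency vs. $H$-consistency: the interplay between surrogate loss functions and the scoring function class. *NeurIPS*, 2020.

## Appendix A: Deferred Proofs

### A.1 Proof of Proposition 1

The losses $L$ and $\ell$ have the same Bayes risk. Integrating (2) gives $\mathcal E_\ell(\psi\circ h)-\mathcal E^*\le\kappa(\mathcal E_L(h)-\mathcal E^*)$. Assumption 2 and dominated convergence give $\inf_{\mathcal H}\mathcal E_L\le\mathcal E^*+A$. Combine these and subtract $A$ to obtain the inequality.

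Now let $\ell$ be non-redundant. Calibration implies $\psi(\varphi(r))=r$ for all $r$. Since no three rows are collinear, the vectors $p\in\mathbb R^{\mathcal Y}$ at which three reports tie lie in finitely many subspaces of codimension two. A generic segment from a neighborhood of $p^1$ to a neighborhood of $p^2$ avoids them. So some $p$ has exactly two optimal reports, $r$ and $s$.

By convexity, $u=\frac12(\varphi(r)+\varphi(s))$ is $L$-optimal at this $p$. Hence $\psi(u)\in\{r,s\}$, say $\psi(u)=s$. Convexity also gives $\operatorname{reg}_L(u,p^r)\le\frac12\operatorname{reg}_\ell(s,p^r)$. Thus $\kappa\ge2$.

Given $\lambda\in(1,\kappa)$, choose $u,p$ such that $a=\operatorname{reg}_\ell(\psi(u),p)$ and $b=\operatorname{reg}_L(u,p)$ satisfy $a>\lambda b$. Let $s=\psi(u)$, and let $r$ be optimal at $p$. Take two inputs with masses in the ratio $\lambda:1$, both with label distribution $p$, and let
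$$\mathcal H=\{(u,\varphi(r)),\ (\varphi(s),\varphi(r)),\ (\varphi(r),\varphi(s))\}.$$
This class is closed under $h\mapsto\varphi\circ\psi\circ h$. After multiplication by $1+\lambda$, the three surrogate risks exceed the Bayes risk by $\lambda b,\lambda a,a$, and the three target risks exceed it by $\lambda a,\lambda a,a$. So $A=a/(1+\lambda)$. The first hypothesis is the unique surrogate minimizer, and its excess target risk is $(\lambda-1)A$. ∎

### A.2 Proof of Theorem 8, $2\Rightarrow3$

Put $\pi(z)=\operatorname{sm}(z-\log\beta)$. Every model can be written as $\pi\circ f$ with $f$ affine, and its decision is then $\operatorname{am}(f)$.

An *instance* is a finite set of points $x_i$ with weights $\omega_i>0$ and label distributions $p_i$. The weights need not sum to one. Define
$$J(f)=\sum_i\omega_i\,p_i\cdot L(\pi(f(x_i))),\qquad R(f)=\sum_i\omega_i\,p_i\cdot\ell(\operatorname{am}(f(x_i))).$$
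Since $R$ takes finitely many values, statement 2 says:

> **(C)** On each instance, every $f$ with $J(f)$ sufficiently close to $\inf J$ minimizes $R$.

An *$r$-point* is a point with label distribution $p^r$. Write $G_r(u)=p^r\cdot L(u)-\min_\Delta p^r\cdot L$ for $u\in\Delta$. Let $Z_r$ be the zero set of $G_r$, which is nonempty and compact.

**Step 1. Every $u\in Z_r$ satisfies $\beta_ru_r>\beta_su_s$ for all $s\ne r$.**

Otherwise some $s\ne r$ maximizes $\beta_su_s$. Then $u$ is a limit of interior points of $\Delta$ that link to $s$. The corresponding constant models contradict (C) on a single $r$-point.

**Step 2. We have $e_r\in Z_r$.**

Suppose not. By Step 1, the ratio $\max_{s\ne r}\beta_su_s/(\beta_ru_r)$ lies in $(0,1)$ on $Z_r$, and it is continuous near $Z_r$. By compactness, there are $\eta,\gamma_0,\gamma_1>0$ such that
$$G_r(\pi(z))\le\eta\quad\Longrightarrow\quad\gamma_0\le\min_{s\ne r}(z_r-z_s)\le\gamma_1.\tag{6}$$
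Choose $\delta>0$ with $\delta\gamma_1<\gamma_0$. In $\mathbb R^K$, place $r$-points of weight $1$ at $0$ and at $e_s$ for each $s\ne r$. For each $s\ne r$, also place an $s$-point of weight $\epsilon$ at $(1+\delta)e_s$. The scores $f_r=0$ and $f_s(x)=x_s-1-\delta/2$ give every point its Bayes decision, so Assumption 1 holds.

A constant model has finite losses and can make $G_r$ arbitrarily small. Since $L\ge0$, it follows that for small $\epsilon$ every $f$ with $J(f)$ close enough to $\inf J$ has $G_r\le\eta$ at all the $r$-points. For such an $f$, (6) provides $s\ne r$ such that $d=f_r-f_s$ satisfies $d(0)\le\gamma_1$ and $d(e_s)\ge\gamma_0$. Then
$$d((1+\delta)e_s)=(1+\delta)d(e_s)-\delta d(0)>0.$$
The $s$-point does not receive decision $s$, contradicting (C). This proves Step 2.

Put $\tilde\ell(r)=L(e_r)$. We record three consequences.

- Since $p^r$ has full support, $\tilde\ell(r)$ is finite. By convexity, $L$ is bounded on $\Delta$, say by $B'$.
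- By Steps 1 and 2, $r$ uniquely minimizes $p^r\cdot\tilde\ell(\cdot)$.
- For $u\in Z_r$, we have $L(u)=\tilde\ell(r)$. Indeed, Step 2 applies to every valid choice of $p^r$. So the linear functional $p\mapsto p\cdot(L(u)-\tilde\ell(r))$ is nonnegative on an open cone containing $p^r$. It vanishes at $p^r$, so it is zero.

Let $\tilde R$ be defined like $R$, with $\tilde\ell$ in place of $\ell$.

**Step 3. On every instance, $\inf J=\min\tilde R$.**

By (1), $J(n^2f-n\iota)\to\tilde R(f)$, so $\inf J\le\min\tilde R$. Suppose that some instance of total weight $1$ has $\inf J\le\min\tilde R-2\eta$ with $\eta>0$. By compactness and the third consequence above, there is $\theta>0$ such that, for all $r$ and $u\in\Delta$,
$$\|L(u)-\tilde\ell(r)\|_\infty\ge\eta\quad\Longrightarrow\quad G_r(u)\ge2\theta.\tag{7}$$
There is also $\delta\in(0,\frac12)$ such that, for all $r$ and all $z,v\in\mathbb R^K$,
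$$|v_r-v_s|\le z_r-z_s\ \text{ for all }s\quad\Longrightarrow\quad|G_r(\pi(z+\delta v))-G_r(\pi(z))|\le\theta.\tag{8}$$
To see this, note that $G_r(\pi(z))$ is a uniformly continuous function of the numbers $e^{z_s-z_r}\in[0,1]$, $s\ne r$. Replacing $z$ by $z+\delta v$ keeps these numbers in $[0,1]$ and changes each by at most $\sup_{d\ge0}\delta de^{-d/2}\le\delta$.

For each original point $x_i$ and each report $r$, add a new coordinate to the feature space, with unit vector $a_{i,r}$. Add three $r$-points: one of weight $\epsilon$ at $x_i+\delta a_{i,r}$, and two of weight $\epsilon^2$ at $x_i\pm a_{i,r}$. The slope of $f$ along $a_{i,r}$ affects only these three points.

Let $J'$ and $R'$ be the risks of the enlarged instance. Choose $\epsilon$ so small that $4\epsilon B'\le\theta$ and the new points always contribute at most $\eta/2$ to $J'$. By (C), there is a minimizer $f$ of $R'$ with
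$$J'(f)<\inf J'+\min(\eta/2,\ \epsilon\theta/2).\tag{9}$$
On the original instance, $J(f)\le\inf J+\eta\le\tilde R(f)-\eta$. So for some $i$, with $z=f(x_i)$ and $r=\operatorname{am}(z)$, we have $\|L(\pi(z))-\tilde\ell(r)\|_\infty\ge\eta$. By (7), $G_r(\pi(z))\ge2\theta$.

Let $v\in\mathbb R^K$ be the slope of $f$ along $a_{i,r}$. Slope zero would give decision $r$ at all three associated points. Since $f$ minimizes $R'$, it also gives decision $r$ at all three. In particular $\operatorname{am}(z\pm v)=r$, which implies $|v_r-v_s|\le z_r-z_s$ for all $s$. By (8), $G_r(\pi(z+\delta v))\ge\theta$.

Now replace $v$ by $ne_r$ and let $n\to\infty$. Since $G_r(e_r)=0$, this lowers $J'$ in the limit by at least $\epsilon\theta-2\epsilon^2B'\ge\epsilon\theta/2$. This contradicts (9).

**Step 4. We have $\tilde\ell(r)=a\,\ell(r)+b$ for all $r$, for some $a>0$ and $b\in\mathbb R^{\mathcal Y}$.**

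If $f$ minimizes $\tilde R$, then $n^2f-n\iota$ is a minimizing sequence for $J$ by Step 3. Its decisions on the instance eventually equal those of $f$. By (C), every minimizer of $\tilde R$ therefore minimizes $R$.

Fix $r\ne s$ and any $p$. In $\mathbb R^K$, place a point of weight $\epsilon$ and label distribution $p$ at $0$. For each $t\notin\{r,s\}$, place an $r$-point at $e_t$ and a $t$-point at $2e_t$, both of weight $1$. The two score maps
$$f_r=0,\qquad f_s(x)=\pm1-2\sum_{t\notin\{r,s\}}x_t,\qquad f_t(x)=2x_t-3$$
are correct at all points of weight $1$. At $0$ they decide $s$ and $r$, respectively.

Decision regions of affine scores are convex. So a rule that is correct at $e_t$ and $2e_t$ cannot decide $t$ at $0$. For small $\epsilon$, every minimizer of $\tilde R$ is correct at all points of weight $1$, and thus chooses the better of $r$ and $s$ at $0$. We conclude that
$$p\cdot\tilde\ell(r)\le p\cdot\tilde\ell(s)\quad\Longrightarrow\quad p\cdot\ell(r)\le p\cdot\ell(s).$$
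The same holds with $r$ and $s$ exchanged. Hence $p\cdot(\tilde\ell(r)-\tilde\ell(s))$ has the sign of $p\cdot(\ell(r)-\ell(s))$ whenever the latter is nonzero.

The hyperplane $(\ell(r)-\ell(s))^\perp$ meets the open positive orthant, between $p^r$ and $p^s$. By continuity, $\tilde\ell(r)-\tilde\ell(s)$ is orthogonal to this relatively open piece of the hyperplane. Thus
$$\tilde\ell(r)-\tilde\ell(s)=a_{rs}(\ell(r)-\ell(s))\quad\text{with }a_{rs}=a_{sr}>0.$$
Sum this identity around any triple $r,s,t$. As the three rows are not collinear, $a_{rs}=a_{st}=a_{tr}$. So all the coefficients agree, which proves Step 4.

Replace $L$ by $(L-b)/a$. Now $L(e_r)=\ell(r)$, convexity gives $L(u)\le\ell(u)$ on $\Delta$, and $\inf J=\min R$ on every instance. It remains to prove $L(u)\ge\ell(u)$.

**Step 5. A random decision rule has costs at most $L$.**

Give $\mathcal R^{\mathbb Q^K}$ the product topology, which is compact and metrizable. Let $\mathcal C$ be the closure of the set of rules $\operatorname{am}\circ f$ restricted to $\mathbb Q^K$, where $f:\mathbb R^K\to\mathbb R^K$ is affine.

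Let $Q\subset\mathbb Q^K$ be finite. For every distribution of $(X,Y)$ on $Q\times\mathcal Y$, the inequality $\min R\le J(\mathrm{id})$ reads
$$\min_{g\in\mathcal C}\mathbb E\big[\ell(g(X),Y)-L(\pi(X),Y)\big]\le0.$$
By the minimax theorem for finite games, there is a random $g\in\mathcal C$ such that, coordinatewise,
$$\mathbb E\,\ell(g(z))\le L(\pi(z))\tag{10}$$
for all $z\in Q$. Each constraint (10) defines a closed subset of the weakly compact set of probability measures on $\mathcal C$. By the finite intersection property, a single random $g$ satisfies (10) for all $z\in\mathbb Q^K$.

**Step 6. There is an integrable random vector $\zeta$ such that, almost surely, $g(z)$ maximizes $z_r+\zeta_r$ over $r$ for all $z\in\mathbb Q^K$.**

Take the inner product of (10) with $p^r$ and use $L\le\ell$ on $\Delta$. This gives $\mathbb E\operatorname{reg}_\ell(g(z),p^r)\le B(1-\pi(z)_r)$. Hence, for a constant $C$ depending only on $\ell$, $\beta$ and the $p^r$,
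$$\Pr[g(z)\ne r]\le C\exp\Big(-\min_{s\ne r}(z_r-z_s)\Big).\tag{11}$$
By the Borel–Cantelli lemma, the following holds almost surely: for every rational $z$ with a unique largest coordinate $r$, we have $g(nz)=r$ for all large integers $n$. Fix such a $g$.

On each finite set, $g$ agrees with an affine rule. So for $r\ne s$ the nonempty sets $g^{-1}(r)$ and $g^{-1}(s)$ have disjoint convex hulls. Some nonconstant affine function is therefore nonnegative on the first and nonpositive on the second. By the preceding paragraph and continuity, its linear part is nonnegative on the cone $\{z_r=\max_iz_i\}$ and nonpositive on $\{z_s=\max_iz_i\}$. The intersection of these cones spans the hyperplane $\{z_r=z_s\}$. So the linear part is a positive multiple of $z_r-z_s$. We obtain numbers $b_{rs}=-b_{sr}$ with
$$g(z)=r\quad\Longrightarrow\quad z_r-z_s+b_{rs}\ge0\ \text{ for all }s\ne r.\tag{12}$$

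Suppose that $b_{rs}+b_{st}+b_{tr}<0$ for distinct $r,s,t$. Then there is a nonempty open set of $z$ on which the quantities
$$z_r-z_s+b_{rs},\qquad z_s-z_t+b_{st},\qquad z_t-z_r+b_{tr},\qquad z_i-z_r+b_{ir}\ \ (i\notin\{r,s,t\})$$
are all negative. At a rational point of this set, (12) leaves no possible value for $g$. Reversing the triple excludes a positive sum as well. Hence $b_{rs}=\zeta_r-\zeta_s$ for a vector $\zeta$ with $\zeta_1=0$, and (12) says that $g(z)$ maximizes $z_r+\zeta_r$.

It follows that $\zeta_r-\zeta_s=\sup\{z_s-z_r:z\in\mathbb Q^K,\ g(z)=r\}$, so $\zeta$ is a measurable function of $g$. By (11), $\Pr[\zeta_s-\zeta_r>n]\le\Pr[g(ne_r)\ne r]\le Ce^{-n}$, so $\zeta$ is integrable.

**Step 7. We have $L=\ell$ on $\Delta$.**

We compare two expected-maximum functions, a standard tool in the theory of random utility (McFadden, 1981). For nonempty $T\subseteq\mathcal R$, put
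$$W_T(z)=\mathbb E\max_{r\in T}(z_r+\zeta_r),\qquad V_T(z)=\log\sum_{r\in T}e^{z_r}/\beta_r,\qquad D_T=W_T-V_T.$$
Omit the subscript when $T=\mathcal R$. Both $W$ and $V$ are convex and Lipschitz, and $\nabla V(z)=\pi(z)$.

For rational $z$, Step 6 shows that the law of $g(z)$, viewed as a vector in $\Delta$, is a subgradient of $W$ at $z$. The subdifferential has a closed graph. Taking limits in (10) therefore gives, for every $z\in\mathbb R^K$, a vector $\pi'(z)\in\partial W(z)\cap\Delta$ with
$$\ell(\pi'(z))\le L(\pi(z))\le\ell(\pi(z)).\tag{13}$$

Let $\ell_y=(\ell(r,y))_r\in\mathbb R^K$ be a column of the cost matrix. The Lipschitz function $t\mapsto D(z+t\ell_y)$ has derivative $\ell_y\cdot(\pi'-\pi)(z+t\ell_y)\le0$ for almost every $t$. So $D$ is nonincreasing in the direction $\ell_y$. Sending the coordinates outside $T$ to $-\infty$ shows that each $D_T$ is too.

Let $T^+$ and $T^-$ be the sets of reports in $T$ at which $\ell_y$ is largest and smallest. The function $D_T$ is unchanged by adding the same number to all coordinates. By dominated convergence, $D_T(z+t\ell_y)\to D_{T^\pm}(z)$ as $t\to\pm\infty$. Hence
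$$D_{T^+}\le D_T\le D_{T^-}.\tag{14}$$

Each $D_{\{r\}}$ is a constant $m_r$. For $r\ne s$, non-redundancy provides $y$ with $\ell(r,y)>\ell(s,y)$, and (14) with $T=\{r,s\}$ gives $m_r\le m_s$. So all the $m_r$ equal a common value $m$.

If $|T|\ge2$, some column is nonconstant on $T$, and for that column $T^+$ and $T^-$ are proper subsets of $T$. By (14) and induction on $|T|$, we get $D_T\equiv m$ for all $T$.

In particular $W=V+m$, so $\pi'(z)=\pi(z)$. Now (13) gives $L(\pi(z))=\ell(\pi(z))$ for all $z$. The points $\pi(z)$ fill the relative interior of $\Delta$, and continuity completes the proof. ∎

## Appendix B: Counterexamples for Conditions (F1)–(F3)

Each example uses the 0-1 loss, its flat embedding, and the argmax link. It satisfies two of the three conditions in Definition 2, and consistency fails. In the binary examples we describe a model by its score difference $f_{+1}-f_{-1}$.

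**Without (F1).** Let $X$ be uniform on $\{1,2,3,4\}$ with labels $-1,+1,-1,+1$, and allow all nondecreasing score differences. The best error is $\frac14$, and (3) gives $J\ge\frac14$. Along the score differences $(-n,-1/n,1/n,n)$, the surrogate risk tends to $\frac14$, but the error is always $\frac12$.

**Without (F2).** Allow the score differences $wx$, $w\in\mathbb R$. Put mass $0.6$ at $x=1$ with label $-1$, and mass $0.4$ at $x=100$ with label $+1$. Then $J(w)=0.6\,\sigma(w)+0.4\,\sigma(-100w)$. For $w\le0$ we have $J(w)\ge0.4(\sigma(w)+\sigma(-w))=0.4$, whereas $J(0.1)<0.32$. So every minimizing sequence eventually has $w>0$ and error $0.6$. Any $w<0$ has error $0.4$.

**Without (F3).** Let $K=3$, and let $X$ be uniform on
$$x^1=(0,-1,1),\qquad x^2=(1,0,-1),\qquad x^3=(-1,1,0),$$
where $x^i$ has label $i$. Allow the scores $f(x)=ax+b$ with $a\in\mathbb R$ and $b\in\mathbb R^3$. For $i\ne j$, the difference $f_i-f_j$ takes the same value at $x^i$ and $x^j$, so no rule classifies both points correctly. The best error is therefore $\frac23$, attained by constant rules, and (3) gives $J\ge\frac23$. Along $f_n(x)=x/n$, the surrogate risk tends to $\frac23$, but all three points are misclassified.
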